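\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{Th}{Theorem}[section]
\newtheorem{Pro}[Th]{Proposition}
\newtheorem{Le}[Th]{Lemma}
\newtheorem{Cor}[Th]{Corollary}
\theoremstyle{definition}
\newtheorem{D}[Th]{Definition}
\newtheorem{Ob}[Th]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\fa}{\mathfrak a}
\newcommand{\fb}{\mathfrak b}
\newcommand{\fc}{\mathfrak c}
\newcommand{\fg}{\mathfrak g}
\newcommand{\fh}{\mathfrak h}
\newcommand{\fk}{\mathfrak k}
\newcommand{\fn}{\mathfrak n}
\newcommand{\fz}{\mathfrak z}
\newcommand{\so}{\mathfrak{so}}
\newcommand{\se}{\mathfrak{se}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
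\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Ric}{Ric}

\title[Orbits of the Lorentzian rolling on $\R^{n,1}$]{Orbits of the rolling system on $\R^{n,1}$ for closed and for complete Lorentzian manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper, we investigate the orbits of a Lorentzian manifold $M$ rolling, with neither slip nor twist, on Minkowski space. They are governed by the affine holonomy algebra $\fa$, whose linear part is the holonomy algebra $\fg$ of $M$. We prove that if $M$ is closed, whether complete or not, then $\fa$ contains every translation orthogonal to the vectors annihilated by $\fg$. Thus $\fg$ determines $\fa$. This statement is false for closed manifolds of index two. From dimension four on, it is also false for geodesically complete Lorentzian manifolds. We classify the algebras for which it fails in the complete Lorentzian case, and realize each of them by a development complete metric.
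\end{abstract}

\maketitle

\section{Introduction}

Rolling one manifold on another is a basic nonholonomic system, in which questions of control theory become questions about curvature and holonomy. See \cite{CGK} for a survey and \cite{MS} for the pseudo-Riemannian formulation. When $M$ rolls on a flat space $V$, the constraints define Cartan's affine connection, and the reachable sets are its holonomy bundles \cite{CK}. Their structure group $\cH_q$ consists of rigid motions of $V$. The linear part of its Lie algebra $\fa$ is the usual holonomy algebra $\fg$, so what remains to be understood is which translations can be produced by rolling.

For complete Riemannian manifolds the answer is classical. The de Rham theorem and \cite[Chapter IV, \S7]{KN} give
\begin{equation}\label{eq:main}
\fa=\fg\ltimes\fg V,
\end{equation}
where $\fg V$ is the span of the vectors $Ly$ with $L\in\fg$ and $y\in V$. Equivalently, $\fg V$ is the orthogonal space of the vectors annihilated by $\fg$. The proof relies on the compactness of the orthogonal group and on complete reducibility, and both are lost in Lorentzian signature. In that setting, Bobadilla Osses and Godoy Molina \cite{BG} showed that a development complete manifold with holonomy $SO_0(n,1)$ gives a controllable system, provided that $\cH_q$ is already known to contain a nontrivial translation.

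Our goal is to find the translations in $\fa$ for every Lorentzian holonomy, under either of the two natural global hypotheses. Neither hypothesis implies the other, and the two answers are different.
\begin{itemize}
\item Formula \eqref{eq:main} holds for \emph{every closed Lorentzian manifold}, with no assumption of completeness (Theorem \ref{th:closed}). It fails for a closed manifold of index two.
\item For \emph{geodesically complete Lorentzian manifolds} there are exceptions to \eqref{eq:main}, and we determine all of them (Theorem \ref{th:complete}). They are built from K\"ahler holonomy algebras and from spaces of polynomial curves, and all occur on development complete manifolds. In dimension four there are exactly two.
\end{itemize}
These results concern the Lie algebra of $\cH_q$. They give the dimension of the orbits, and the orbits themselves for the universal cover of $M$. We do not study the group of components of $\cH_q$.

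The closest earlier work is that of Alekseevsky, Cort\'es and Leistner \cite{ACL} on the metrics $2\,du\,dv+u^2g$, whose linear holonomy is the affine holonomy of $g$. For Lorentzian $g$ they compute the relevant cocycles. They prove that an indecomposable holonomy algebra of this kind contains all translations, unless $g$ has a parallel null vector field \cite[Theorem 1.3]{ACL}. Nearly all of our work concerns that remaining case. The preprint \cite{Conf}, on a Berger criterion for conformal holonomy, computes the translations in the tractor holonomy of Ricci-flat plane waves, and finds that some can be missing. These results are local in nature. To our knowledge, the two global theorems above are new. We use Leistner's classification of Lorentzian holonomy \cite{Le} as an input.

The paper is arranged as follows. Section \ref{sec:rolling} recalls the rolling system and derives an algebraic condition on $\fa$. Section \ref{sec:algebra} analyzes this condition and excludes the blocks that come from cones. Section \ref{sec:closed}, which is the most delicate part, treats closed manifolds by a maximum principle and an averaging argument along a null flow. Section \ref{sec:complete} treats complete manifolds. Section \ref{sec:ex} contains examples, including a link with Kalman's rank condition.

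\section{The holonomy algebra of the rolling system}\label{sec:rolling}

\subsection{Notation}

Manifolds are smooth and connected, and \emph{closed} means compact without boundary. Let $V=\R^{n,1}$, $n\geq1$. We regard the elements of $\se(V)=\so(V)\ltimes V$ as affine vector fields $\xi(y)=\xi^\circ y+\xi(0)$, with bracket $[\xi,\eta]=\xi^\circ\eta-\eta^\circ\xi$.

For $\fg\subset\so(V)$, let $\cR(\fg)$ be the space of maps $R\colon\Lambda^2V\to\fg$ satisfying the first Bianchi identity. We write $R(X,Y,X',Y')=\ip{R(X,Y)X'}{Y'}$. The algebra $\fg$ is a \emph{Berger algebra} if the values of such maps span it. It is \emph{weakly irreducible} if it preserves no nondegenerate subspace other than $0$ and $V$.

If $F\subset V$ is $\fg$-invariant and $R\in\cR(\fg)$, then pair symmetry and the Bianchi identity give
\begin{equation}\label{eq:inv}
R(F,F^\perp)=0,\qquad R(F,F)F^\perp=0.
\end{equation}
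In particular, if $F$ is nondegenerate, then $R=R'+R''$, where $R',R''\in\cR(\fg)$ take values in $\so(F)$ and $\so(F^\perp)$ respectively.

We will use the following two results.
\begin{enumerate}
\item[(F1)] If a weakly irreducible Berger algebra in $\so(V)$ preserves a null line $\R p$, then its image in $\so(p^\perp/\R p)$ is the holonomy algebra of a Riemannian manifold \cite{Le}; see also \cite{Ga2}.
\item[(F2)] If $\fk$ is a reductive Lie algebra and $F$ is a semisimple $\fk$-module with no nonzero invariant vector, then $H^1(\fk,F)=0$ \cite{HS}.
\end{enumerate}

\subsection{State space and curvature}

Let $(M,g)$ be a Lorentzian manifold of dimension $n+1$. We assume that it is oriented and time-oriented. This is harmless, since the algebras below do not change under coverings.

The state space $Q$ consists of the triples $q=(x,\hat x;A)$, where $x\in M$, $\hat x\in V$, and $A\colon T_xM\to V$ is an isometry preserving both orientations. A curve $(\gamma,\hat\gamma;A)$ in $Q$ is a \emph{rolling curve} if $\dot{\hat\gamma}=A\dot\gamma$ (no slip) and $A$ maps parallel fields along $\gamma$ to constant vectors (no twist). These conditions define the rolling distribution $\mathcal D_R$. It is a connection on the principal $SE_0(n,1)$-bundle $Q\to M$, see \cite[Section 3]{BG}.

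The orbit $\mathcal O(q)$ is the holonomy bundle through $q$. Its group $\cH_q$ is the same at all points of $\mathcal O(q)$, and the groups of different orbits are conjugate. We call the Lie algebra $\fa$ of $\cH_q$ the \emph{rolling algebra}. Its linear part $\fg$ is the holonomy algebra of $M$, transferred to $V$ by $A$.

As in \cite{BG}, $M$ is \emph{development complete} if every absolutely continuous curve $[0,1]\to T_xM$ starting at $0$ is the development of a curve in $M$. This implies geodesic completeness. The two notions are compared for general Cartan geometries in \cite{EM}.

The following standard description holds in any signature.

\begin{Le}\label{lem:frame}
Let $y\colon M\to V$ be a map and $\omega$ an $\se(V)$-valued one-form. Put
\[
\theta=dy+\omega(y),\qquad \Omega=d\omega+\omega^\circ\wedge\omega .
\]
Suppose that $\theta$ is a coframe and that $\Omega(y)=0$. Then, for the metric $\ip\theta\theta$, the forms $\omega$ and $\Omega$ are the connection and curvature forms of $\mathcal D_R$ in the section $x\mapsto(x,y(x);\theta_x)$. Every local section of $Q$ arises in this way.
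\end{Le}

\begin{proof}
We have $d\theta+\omega^\circ\wedge\theta=\Omega(y)$. Hence $\Omega(y)=0$ says that $\omega^\circ$ is the Levi-Civita form. Move the section along a curve $\gamma$ by rigid motions $\Psi(t)$. The two rolling conditions then amount to $\dot\Psi=\Psi^\circ\omega(\dot\gamma)$. Conversely, a section determines $y$, $\theta$ and $\omega^\circ$, and the equation $\omega(y)=\theta-dy$ then determines $\omega$.
\end{proof}

\begin{D}
For a subalgebra $\fa\subset\se(V)$ and $y\in V$, let $\fa_y=\{\xi^\circ:\xi\in\fa,\ \xi(y)=0\}$. We say that $\fa$ is \emph{generated by curvature} if, for every dense set $\mathcal U\subset V$, it is spanned by the fields
\begin{equation}\label{eq:gen}
R(X,Y)(\,\cdot-y),\qquad y\in\mathcal U,\quad R\in\cR(\fa_y),\quad X,Y\in V.
\end{equation}
\end{D}

\begin{Pro}\label{prop:gen}
Every rolling algebra is generated by curvature. In particular, $\fa\subset\fg\ltimes\fg V$.
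\end{Pro}

\begin{proof}
For $q'=(x,\hat x;A)$, let $R_{q'}$ be the curvature tensor at $x$, transferred by $A$. By Lemma \ref{lem:frame} and the Ambrose--Singer theorem, $\fa$ is spanned by the fields $R_{q'}(X,Y)(\,\cdot-\hat x)$ with $q'\in\mathcal O(q)$. Thus $R_{q'}\in\cR(\fa_{\hat x})$. By the no-slip condition, $q'\mapsto\hat x$ is a submersion of $\mathcal O(q)$ into $V$. So the states with $\hat x\in\mathcal U$ are dense in $\mathcal O(q)$, and they suffice to span $\fa$.
\end{proof}

\section{Subalgebras of $\se(n,1)$ generated by curvature}\label{sec:algebra}

Let $\fa$ be generated by curvature. Applying the splitting $R=R'+R''$ to the fields \eqref{eq:gen}, we obtain decompositions
\begin{equation}\label{eq:wu}
V=V_0\oplus V_1\oplus\dots\oplus V_k,\qquad \fa=\fa_1\oplus\dots\oplus\fa_k .
\end{equation}
The first sum is orthogonal. Each $\fa_j\subset\se(V_j)$ is generated by curvature and has a nonzero weakly irreducible linear part $\fg_j$.

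If $\fg_j$ annihilates a nonzero vector of $V_j$, then this vector is null and $\dim V_j\geq3$. This happens for at most one $j$, and we then call $\fa_j$ the \emph{Brinkmann summand}. The description of the other summands is essentially contained in \cite{ACL}. We include a short proof.

\begin{Le}\label{lem:easy}
If $\fa_j$ is not a Brinkmann summand, then either $\fa_j=\fg_j\ltimes V_j$, or $\fg_j$ is irreducible and the elements of $\fa_j$ have a common zero.
\end{Le}

\begin{proof}
We omit the index $j$. The space $T=\fa\cap V$ is $\fg$-invariant. If $\fg$ is irreducible, then it is reductive and $T$ is $V$ or $0$. In the latter case $\fa$ is the graph of a cocycle, and (F2) gives a common zero.

Otherwise $\fg$ preserves a null line $\R p$, and some $\xi\in\fa$ has $\xi^\circ p=p$. On the affine line $V/p^\perp$, the field $\xi$ induces a dilation with one zero. Suppose that this dilation spans the image of $\fa$. Then all fields \eqref{eq:gen} with $y$ outside one hyperplane have image zero, a contradiction. So the image is the whole affine algebra of the line, and $\operatorname{ad}\xi$ has the eigenvalue $-1$ on $\fa$.

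On the stabilizer of $\R p$ in $\so(V)$, the eigenvalues of $\operatorname{ad}\xi^\circ$ have real part $0$ or $1$. Hence $T$ contains a vector $\bar p\neq0$ with $\xi^\circ\bar p=-\bar p$, and $\bar p$ is null. If $T\neq V$, then $T$ is degenerate, and its radical $\R\bar p$ is invariant. Weak irreducibility forces $V=\R p\oplus\R\bar p$. Exchanging the two null lines now gives $p\in T$. Thus $T=V$.
\end{proof}

We turn to the Brinkmann summand, and write $V$ for the space on which it acts until the end of the proof of Theorem \ref{th:alg}. Choose null vectors $p,\bar p$ with $\fg p=0$ and $\ip p{\bar p}=1$. Let $E=\{p,\bar p\}^\perp$, and write points as $y=vp+z+u\bar p$ with $z\in E$. The fields \eqref{eq:gen} take values in $p^\perp$. They therefore lie in the algebra $\fc$ of the fields
\[
(S,X,Y,\alpha)\colon\ y\longmapsto(\alpha-\ip Xz)\,p+Sz+uX+Y,
\]
where $S\in\so(E)$, $X,Y\in E$ and $\alpha\in\R$. The bracket of two such fields is
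\begin{equation}\label{eq:bracket}
\bigl([S,S'],\ SX'-S'X,\ SY'-S'Y,\ \ip{X'}Y-\ip X{Y'}\bigr).
\end{equation}
A bar over a subalgebra denotes its image in $\fc/\R p=\so(E)\ltimes E^2$.

\begin{D}\label{def:b}
Consider the following data on a Euclidean space $E\neq0$.
\begin{enumerate}
\item[(a)] A Riemannian holonomy algebra $\fh=\fh_1\oplus\dots\oplus\fh_l$, with de Rham decomposition $E=E_0\oplus E_1\oplus\dots\oplus E_l$. Here $\fh$ is trivial on $E_0$, and $\fh_i\subset\so(E_i)$ is irreducible. The center $\fz_i$ of $\fh_i$ is zero or is spanned by a complex structure $J_i$.
\item[(b)] A set $\cG\subset\{1,\dots,l\}$ and, for $i\in\cG$, an endomorphism $\Lambda_i$ of $E_i$ commuting with $\fh_i$. By Schur's lemma, $\Lambda_i=a_i+b_iI_i$ with $a_i\in\R$ and $b_i\geq0$, where $I_i$ is an orthogonal complex structure if $b_i>0$. Let $\cG^c$ be the complement of $\cG$ in $\{1,\dots,l\}$, and let $\fz=\bigoplus_{i\in\cG^c}\fz_i$.
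\item[(c)] A subspace $W\subset\fz\oplus E_0^2$ spanned by the values of finitely many polynomial curves
\begin{equation}\label{eq:curve}
u\longmapsto\bigl(f(u),\,s(u),\,-u\,s(u)\bigr).
\end{equation}
For each curve, $f$ is zero or takes values in a single $\fz_i$. Taken together, the values of the curves $f$ span $\fz$, and those of the curves $s$ span $E_0$.
\end{enumerate}
We denote by $\fb=\fb(\fh,\Lambda,W)$ the preimage in $\fc$ of
\[
\bar\fb=W\oplus\bigoplus_{i\in\cG}\{(S,X,-\Lambda_iX):S\in\fh_i,\ X\in E_i\}\oplus\bigoplus_{i\in\cG^c}\bigl([\fh_i,\fh_i]\ltimes E_i^2\bigr).
\]
We call $\fb$ \emph{regular} if $b_i>0$ for all $i\in\cG$.
\end{D}

\begin{Th}\label{th:alg}
\begin{enumerate}
\item[(i)] After a conjugation, every Brinkmann summand $\fa$ satisfies $\bar\fa=\bar\fb$ for some data as above.
\item[(ii)] If $\fb$ is regular, then it is the only subalgebra of $\fc$ with image $\bar\fb$.
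\end{enumerate}
\end{Th}

\begin{proof}
(i) By (F1), the image $\fh$ of $\fa$ in $\so(E)$ is as in (a). Subscripts will denote components in $E_i$ or in $\fh_i$, and the subscript $+$ denotes a sum over $i\geq1$.

The $\fh$-module $\fn=\bar\fa\cap E^2$ is the sum of its isotypic parts $\fn_i\subset E_i^2$. The algebra $\bar\fa$ defines a cocycle $\fh\to E_+^2/\fn_+$. By (F2), we can remove it by conjugating with an element $\exp(0,X,Y,0)$. Then
\[
\bar\fa=\fk\oplus\fn_+,
\]
where $\fk\subset\fh\oplus E_0^2$ is a subalgebra projecting onto $\fh$. Since $E_0^2$ is central in $\fh\oplus E_0^2$, we have $[\fh,\fh]=[\fk,\fk]\subset\fk$.

If $X_i$ vanished on $\fn_i$ for some $i\geq1$, then $E_i$ would be $\fg$-invariant. So $\fn_i$ is either $E_i^2$ or a graph $\{(X,-\Lambda_iX)\}$. Let $\cG$ be the set of indices of the second kind. Similarly, $X_0$ maps $\fk$ onto $E_0$, since a vector of $E_0$ orthogonal to its image is annihilated by $\fg$.

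Next we show that $\fh_i\subset\fk$ for $i\in\cG$. Take $y$ with $u\neq a_i$, and put $c=(u-\Lambda_i)^{-1}z_i$. A field of $\fa$ vanishing at $y$ has $X_i=-S_ic$. Hence $\fa_y$ preserves the nondegenerate subspace
\[
F=\{e-\ip ec\,p:e\in E_i\}.
\]
Split $R\in\cR(\fa_y)$ as $R'+R''$ accordingly. The fields \eqref{eq:gen} given by $R''$ have $S_i=0$. Those given by $R'$ have their classes in $\fh_i\ltimes\fn_i$. The components $S_i$ of all these fields span $\fh_i$, which proves the claim. Consequently $\bar\fa$ has the form of $\bar\fb$, for a subspace $W\subset\fz\oplus E_0^2$ that projects onto $\fz$ and onto the first copy of $E_0$.

It remains to find the curves. For $R\in\cR(\fg)$ we have $R(p,\cdot)=0$. So in \eqref{eq:gen} we may assume that the first argument lies in some $E_j$, $j\geq0$. Applying \eqref{eq:inv} to $\R p+E_i$ shows that such a field has $S_i=0$ for $i\neq j$. Since it vanishes at $y$, it also has $Y_0=-uX_0$. Its component in $W$ therefore belongs to
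\[
W^j_u=\{(f,X,Y)\in W: f\in\fz_j,\ uX+Y=0\},\qquad\text{where }\fz_0=0.
\]
Thus the spaces $W^j_u$ span $W$, even if finitely many values of $u$ are omitted. Now $W^j_u$ is the kernel of a matrix that depends affinely on $u$. Choose a basis of polynomial vectors for this kernel over the field $\R(u)$. Their values lie in $W^j_u$ for all $u$, and span it for all but finitely many $u$. This gives (c).

(ii) We must show that such a subalgebra contains the translation $p$. Suppose that $l\geq1$. The form $\ip{X'}Y-\ip X{Y'}$ is nonzero on $E_1^2$, and it equals $-2b_1\ip{I_1X}{X'}$ on the graph of $-\Lambda_1$. So \eqref{eq:bracket} produces $p$. If $l=0$, two values of a nonzero curve \eqref{eq:curve} have bracket $(u'-u)\ip{s(u)}{s(u')}\,p$. This is nonzero for suitable nearby $u$ and $u'$.
\end{proof}

\begin{Ob}\label{rem:cover}
Let $\fa$ be a rolling algebra, decomposed as in \eqref{eq:wu}. The group $\cH_q$ normalizes $\fa$, so its linear part permutes the irreducible summands $V_j$. If there is a Brinkmann summand, it preserves $\R p$, which is the radical of $\fg V$. It then preserves $E_0$, viewed as the trivial part of $\fg V/\R p$, and permutes the finitely many nontrivial irreducible submodules of $p^\perp/\R p$. After passing to a finite cover of $M$, we may and will assume that it preserves each irreducible $V_j$, each $\R p+E_i$ and each $J_i$.
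\end{Ob}

The two global hypotheses have one consequence in common. The proof extends the familiar scaling of the curvature of a cone, for which see \cite{ACGL,ACL}.

\begin{Pro}\label{prop:cone}
Let $M$ be closed or geodesically complete. Then the Brinkmann summand of its rolling algebra, if there is one, is conjugate to a regular algebra $\fb(\fh,\Lambda,W)$. Every other summand equals $\fg_j\ltimes V_j$.
\end{Pro}

\begin{proof}
By Lemma \ref{lem:easy} and Theorem \ref{th:alg}, we must exclude two cases. In the first, an irreducible summand $\fa_j$ has a zero, and we put $F=V_j$. In the second, $b_i=0$ for some $i\in\cG$, and we put $F=\R p+E_i$. In both cases the fields induced by $\fa$ on $V/F^\perp$ have exactly one common zero $o$. In the second case it is given by $z_i=0$, $u=a_i$. The group $\cH_q$ fixes $o$.

Let $\cN$ be the parallel distribution given by $F^\perp$. For states in $\mathcal O(q)$, the vector $A^{-1}(\hat x-o)\in T_xM/\cN_x$ depends only on $x$. Lift it to a vector field $\xi$ on $M$. The rolling conditions give
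\[
\nabla_X\xi\equiv X\pmod\cN .
\]
Let $\Theta$ be the curvature of the bundle $\cE$ associated with $F/(F\cap F^\perp)$. It is not identically zero, by the Ambrose--Singer theorem. By \eqref{eq:inv}, $\Theta(\cN,\cdot)=0$.

The displayed equation gives $R(\cdot,\cdot)\xi\in\cN$, and so $R(\xi,F)=0$. The first Bianchi identity gives $R(F,F)\xi=0$, that is, $\Theta(\xi,\cdot)=0$. The second Bianchi identity now yields
\[
\nabla_\xi\Theta=-2\Theta,\qquad\nabla_X\Theta=0\quad\text{for }X\in\cN.
\]

Suppose that $M$ is complete. Along a geodesic with $\dot\gamma(0)=-\xi$ we have $\xi\equiv(t-1)\dot\gamma$ modulo $\cN$. Hence $(t-1)^2\Theta$ is parallel along $\gamma$. Evaluating at $t=1$ gives $\Theta=0$ at $\gamma(0)$. This point is arbitrary, so we have a contradiction.

Suppose that $M$ is closed. In the first case we can take $\xi$ orthogonal to $\cN$. Its divergence is then $\dim V_j$, which is impossible. In the second case, let $\Theta_0$ be the restriction of $\Theta$ to the Euclidean bundle $\cE$. Then $\xi|\Theta_0|^2=-4|\Theta_0|^2$, and evaluating at a maximum shows that $\Theta_0=0$. But $\cN$, $\cE$ and $\xi$ span $TM$ on the dense set where $u\neq a_i$. So $\Theta=0$, again a contradiction.
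\end{proof}

\section{Orbits of the rolling problem for closed manifolds}\label{sec:closed}

In this section $\cL$ is a parallel null line field with $R(\cL,\cdot)=0$. The distribution $\cF=\cL^\perp$ is parallel, hence integrable. The \emph{screen bundle} $\cS=\cF/\cL$ inherits a Euclidean metric and a metric connection.

We first need a vanishing result. It would be easy if the flow along $\cL$ were equicontinuous, a property studied for compact Brinkmann spaces in \cite{MZ}. We use instead a square root bound on the growth of the flow.

\begin{Le}\label{lem:avg}
Let $\Sigma$ be either $M$ or a leaf of $\cF$, and assume that $\Sigma$ is closed. Over $\Sigma$, let $K$ be a nowhere zero section of $\cL$ and $N$ a section of $\cS$, both parallel in the directions of $\cF$. If $\Ric(N,\cdot)=\mu\ip K\cdot$ for a constant $\mu$, then $\mu=0$.
\end{Le}

\begin{proof}
Suppose that $\mu\neq0$. Let $Z$ be any section of $TM|_\Sigma$ with $\ip KZ=1$. For $X\in\cS$, let $\tilde X\in\cF$ be its lift orthogonal to $Z$. Define $\kappa\in\Gamma(\cS)$ and $B\in\Gamma(\operatorname{End}\cS)$ by
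\[
\kappa=\nabla_KZ,\qquad BX=\nabla_{\tilde X}Z\pmod\cL .
\]
We write $\|\cdot\|$ for the supremum norm on $\Sigma$.

\smallskip\noindent\emph{An integral identity.}
For $Y\in\cF$ and a section $X$ of $\cS$ we have $\nabla_Y\tilde X=\widetilde{\nabla_YX}-\ip X{\nabla_YZ}K$. Using this to compute $[\tilde X,\tilde N]$, we find that, modulo $\cL$,
\[
R(\tilde X,\tilde N)Z=\nabla_{\tilde X}(BN)-(\nabla_{\tilde N}B)X-\bigl(\ip X{BN}-\ip N{BX}\bigr)\kappa .
\]
The trace of the left side over $X\in\cS$ is $\Ric(N,Z)=\mu$. Put $w=BN-(\tr B)N$. The trace of $\nabla\tilde w$ on $\cF$ is the trace of $X\mapsto\nabla_{\tilde X}w$ minus $\ip w\kappa$. Therefore
\[
\mu=\tr_\cF\nabla\tilde w+\ip N{B\kappa}-(\tr B)\ip N\kappa .
\]
The first term is the divergence of $\tilde w$ for $\mathrm{vol}_g$ if $\Sigma=M$, and for the parallel volume form $\iota_Z\mathrm{vol}_g$ if $\Sigma$ is a leaf. Integrating, we obtain $\varepsilon>0$ such that
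\begin{equation}\label{eq:lower}
\|B\|\,\|\kappa\|\geq\varepsilon\qquad\text{for every choice of }Z.
\end{equation}

\smallskip\noindent\emph{Growth along the flow.}
Let $\phi_t$ be the flow of $K$. On $\cF$, its differential is the parallel transport along the flow lines. Let $Z_t(x)$ be the parallel transport of $Z(\phi_tx)$ back to $x$. Then $\nabla_KZ_t=\partial_tZ_t$. Since $R(K,\cdot)=0$, the vector $\nabla_YZ_t$ is the transport of $\nabla_{d\phi_tY}Z$ for all $Y\in\cF$. We claim that, in the norm of $\cS$,
\begin{equation}\label{eq:sqrt}
|Z_t-Z_{t'}|\leq C\,|t-t'|^{1/2},
\end{equation}
with $C=2\|B\|^{1/2}$. It is enough to treat $t>0=t'$.

Fix $x\in\Sigma$ and a unit vector $X\in\cS_x$. By compactness there is a curve $c\colon\R\to\Sigma$ with $c(0)=x$ and $\dot c=\tilde X(s)$, where $X(s)$ is the parallel transport of $X$ along $c$. Solve
\[
\dot\delta=-\ip{X(s)}{(Z_\delta-Z)(c(s))},\qquad\delta(0)=t.
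\]
The right side is bounded by $\|\kappa\|\,|\delta|$, so $\delta$ is defined and positive on all of $\R$. The equation says that the curve $\phi_{\delta(s)}(c(s))$ is orthogonal to $Z$. Like $c$, this curve has unit speed. Hence the covariant derivative of $Z$ along each of the two curves has norm at most $\|B\|$ in $\cS$. It follows that $|\ddot\delta|\leq2\|B\|$, and so
\[
0<t+\dot\delta(0)s+\|B\|s^2\qquad\text{for all }s\in\R.
\]
This gives $\dot\delta(0)^2\leq4\|B\|t$, which is Glaeser's inequality \cite{Gl}. Since $X$ is arbitrary, \eqref{eq:sqrt} follows.

\smallskip\noindent\emph{Averaging twice.}
Fix $C>0$ such that some $Z$ satisfies \eqref{eq:sqrt}. For any such $Z$, put $Z^T=\frac1T\int_0^TZ_t\,dt$. This field satisfies \eqref{eq:sqrt} with the same constant $C$. Denote its tensors by $\kappa^T$ and $B^T$. Then $\kappa^T=(Z_T-Z)/T$.

Let $Y\in\cF$ be a unit vector orthogonal to $Z^T$. The vector $d\phi_tY$ is the sum of a unit vector orthogonal to $Z$ and of $\ip Y{Z_t-Z^T}K$. For $0\leq t\leq T$, this coefficient is at most $CT^{1/2}$ in absolute value. Thus
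\[
\|\kappa^T\|\leq CT^{-1/2},\qquad\|B^T\|\leq\|B\|+CT^{1/2}\|\kappa\|.
\]
Apply \eqref{eq:lower} to $Z^T$ and let $T\to\infty$. We get $\|\kappa\|\geq\varepsilon/C^2$ for \emph{every} $Z$ satisfying \eqref{eq:sqrt}. But the fields $Z^T$ satisfy \eqref{eq:sqrt}, and $\|\kappa^T\|\to0$. This is a contradiction.
\end{proof}

\begin{Th}\label{th:closed}
The rolling algebra of every closed Lorentzian manifold is $\fa=\fg\ltimes\fg V$.
\end{Th}

\begin{proof}
By Proposition \ref{prop:cone}, we may assume that $\fa$ has a Brinkmann summand and that it is a regular algebra $\fb(\fh,\Lambda,W)$. We must prove that $\cG$ is empty and that $W\supset0\oplus0\oplus E_0$.

\smallskip\noindent\textbf{Step 1: the action on the coordinate $u$.}
An element of $\cH_q$ acts on $V/p^\perp$ by $u\mapsto cu+d$ with $c>0$, and on $p^\perp/\R p$ by an orthogonal map $O$. Conjugation by this element acts on $\bar\fb$ by
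\begin{equation}\label{eq:conj}
(S,X,Y)\longmapsto\bigl(OSO^{-1},\ c^{-1}OX,\ O(Y-c^{-1}d\,X)\bigr),
\end{equation}
up to vectors in the image of $OSO^{-1}$ added to the last two entries. So \eqref{eq:conj} preserves $W$ and the graphs of the maps $-\Lambda_i$. By Remark \ref{rem:cover}, it fixes $\fz$.

Let $\Gamma$ be the group of all the maps $u\mapsto cu+d$ that occur. It is nontrivial, since otherwise $\ip{\hat x}p$ would define a function on $M$ without critical points. For $i\in\cG$, the invariance of the graph gives $b_i=cb_i$ and $a_i=ca_i+d$. Since $b_i>0$, this would make $\Gamma$ trivial. Hence $\cG$ is empty.

Suppose that $\Gamma$ contains a nontrivial translation. The unipotent part of the corresponding map \eqref{eq:conj} preserves $W$. Thus $(f,X,Y)\in W$ implies $(0,0,X)\in W$, and we are done.

Otherwise $\Gamma$ is abelian. After a shift of $u$, it consists of dilations $u\mapsto cu$. Separating the eigenvalues of \eqref{eq:conj} by their modulus shows that $W\supset0\oplus E_0\oplus0$. Assume, for a contradiction, that $W\not\supset0\oplus0\oplus E_0$. Then there are $e\in E_0\setminus\{0\}$ and $\lambda\in\fz^*$ such that
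\begin{equation}\label{eq:rel}
\ip Ye=\lambda(f)\qquad\text{for all }(f,X,Y)\in W.
\end{equation}
A relation of this form with $\lambda=0$ has $e=0$, because the curves $s$ in \eqref{eq:curve} span $E_0$. So $\lambda\neq0$, and $\lambda$ determines $e$. In particular $Oe=e$ for all elements of $\cH_q$.

Choose $i$ with $\lambda(J_i)\neq0$, and write $J=J_i$. We extend $\lambda$ by zero on $[\fh,\fh]$, and rescale $(e,\lambda)$ so that $\lambda(S)=-\frac12\tr(JS)$ for $S\in\fh_i$.

\smallskip\noindent\textbf{Step 2: curvature identities.}
The line $\R p$ defines $\cL$, and hence $\cF$ and $\cS$. The space $E_i$ defines a parallel subbundle $\cE\subset\cS$ with a parallel complex structure $J$. Let $\cN\subset\cF$ be the parallel distribution orthogonal to $\cE$. The vector $e$ defines a parallel section of $\cS$. We lift it to a vector field on $M$, again called $e$, which is tangent to $\cN$.

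On the universal cover, $p$ is a parallel vector field and $u=\ip{\hat x}p$ is a function with gradient $p$. Deck transformations multiply $u$ by positive constants. We compute on this cover.

Since $R(\cdot,\cdot)e\in\cL$, we have $R(e,\cF)=0$, and hence $R(\cF,\cF)e=0$. So there is a section $\tau$ of $\cE$ such that
\begin{equation}\label{eq:tau}
R(Y,X)e=du(Y)\ip\tau X\,p,\qquad X\in\cE,\quad Y\in TM.
\end{equation}
For an orthonormal frame $(e_a)$ of $\cE$, put
\[
r(X,Y)=\sum_aR(e_a,X,Y,e_a),\qquad\rho(X,Y)=\frac12\sum_aR(X,Y,e_a,Je_a).
\]
The choice of lifts to $\cF$ does not matter, because $R(p,\cdot)=0$ and $\nabla_pR=0$. The tensor $r$ is symmetric. The form $\rho$ is closed, being a multiple of the curvature of the complex determinant bundle of $\cE$. It is not identically zero, since $J\in\fh_i$. By \eqref{eq:inv}, both $r$ and $\rho$ vanish when an argument lies in $\cN$. As in K\"ahler geometry, the first Bianchi identity gives $\rho(Y,X)=r(Y,JX)$ for $X\in\cE$.

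Apply \eqref{eq:rel} to the field $R(Y,X)(\,\cdot-\hat x)$ with $X\in\cE$. This field has $S\in\fh_i$ and $Y_0=-uX_0$, so we get $\rho(Y,X)\,p=u\,R(Y,X)e$. Therefore
\begin{equation}\label{eq:ric}
\rho=u\,du\wedge\tau^\flat,\qquad r(Y,X)=u\,du(Y)\ip{J\tau}X\quad\text{for }X\in\cF.
\end{equation}
In particular, $u\tau$ is not identically zero.

From now on we work where $u\neq0$, and $\nabla\tau$ denotes the derivative along $\cF$. Since $d\rho=0$, the form $\tau^\flat$ is closed on the leaves. So $\nabla\tau$ is symmetric, and $\nabla_X\tau=0$ for $X\in\cN$. Recall that $R(e,\cF)=0$, $R(p,\cdot)=0$ and $\nabla e\in\cL$. Commuting derivatives, we see that $\nabla_p$ and $\nabla_e$ annihilate all the iterated derivatives of $\tau$ along $\cF$.

Put $\dv\tau=\sum_a\ip{\nabla_{e_a}\tau}{e_a}$. The second Bianchi identity gives
\[
(\nabla_er)(Y,Y')=(\nabla_Yr)(e,Y')-\sum_a(\nabla_{e_a}R)(Y,e,Y',e_a).
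\]
The first term on the right vanishes, because $\cN$ is parallel. By \eqref{eq:tau}, $R(Y,e,Y',X)=-du(Y)\,du(Y')\ip\tau X$ for $X\in\cE$. This proves the first of the identities
\begin{equation}\label{eq:er}
\nabla_er=(\dv\tau)\,du^2,\qquad\nabla_e(\nabla_\tau r)=\tau(\dv\tau)\,du^2.
\end{equation}
The second follows from the first, since $R(e,\tau)=0$, $[e,\tau]\in\cL$ and $\nabla_pr=0$.

\smallskip\noindent\textbf{Step 3: a maximum principle.}
Take a timelike vector field $T$ on $M$, and put $Z=T/du(T)$ on the cover. Let $\psi=(\nabla_\tau r)(Z,Z)$. Since $\nabla_eZ\in\cF$, equations \eqref{eq:ric} and \eqref{eq:er} give
\[
e(\psi)=\tau(\dv\tau)+2\ip{J\nabla_\tau\tau}{\nabla_e(uZ)}.
\]
The fields $uZ$ and $u^2\tau$, and the function $u^4\psi$, descend to the closed manifold $M$. So $\nabla_e(uZ)$ is bounded in $\cS$, and $\psi$ is bounded on each leaf on which $u\neq0$. The flow of $e$ is complete, and $\tau(\dv\tau)$ and $|\nabla_\tau\tau|$ are constant along it. Averaging the last equation over longer and longer flow lines, we obtain a constant $C$ with
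\[
|\tau(\dv\tau)|\leq C\,|\nabla_\tau\tau|.
\]

The local quotients of a leaf by $\cN$ are Riemannian manifolds with tangent bundle $\cE$. By \eqref{eq:ric} they are Ricci-flat, and $\tau$ descends to them as a locally gradient vector field. For $h=\frac12|\tau|^2$ we have $\nabla h=\nabla_\tau\tau$, and Bochner's formula gives
\[
\Delta h=|\nabla\tau|^2+\tau(\dv\tau)\geq|\nabla\tau|^2-C|\nabla h|.
\]
The function $u^4h$ descends to $M$. Let $\Sigma_0$ be the set where it attains its maximum, which is positive. Since $u$ is constant on leaves, Hopf's strong maximum principle applies on each leaf meeting $\Sigma_0$. It shows that $\Sigma_0$ is a union of leaves and that $\nabla\tau=0$ on them. Moreover, $\Sigma_0$ is compact and $u\neq0$ on it.

\smallskip\noindent\textbf{Step 4: conclusion.}
Let $\Sigma\subset\Sigma_0$ be a minimal nonempty closed union of leaves. The flow of $uZ$ multiplies $u$ by $e^t$, so it permutes the leaves. It is transverse to them along $\Sigma$. By minimality, each image of $\Sigma$ under this flow is equal to $\Sigma$ or disjoint from it. The times for which it is equal form a closed subgroup of $\R$. If this subgroup is $\R$, then $\Sigma$ is open, and so $\Sigma=M$. If it is discrete, then $\Sigma$ is a compact leaf.

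Over $\Sigma$, the sections $K=p/u$ and $N=u^2J\tau$ are well defined and parallel along $\cF$, and $|N|$ is a positive constant. By \eqref{eq:inv} and \eqref{eq:ric},
\[
\Ric(N,\cdot)=r(N,\cdot)=|N|^2\ip K\cdot .
\]
This contradicts Lemma \ref{lem:avg}.
\end{proof}

In terms of reachability, the theorem says that the evident constraints are the only ones.

\begin{Cor}
Let $M$ be a closed Lorentzian manifold. Its rolling orbits have dimension $\dim M+\dim\fg+\dim\fg V$. Two states $(x,\hat x;A)$ and $(x',\hat x';A')$ of its universal cover are joined by a rolling curve if and only if the following two conditions hold.
\begin{enumerate}
\item[(i)] The map $(A')^{-1}A$ is the parallel transport along some path from $x$ to $x'$.
\item[(ii)] For every function $\varphi$ with parallel gradient, $\ip{\hat x'-\hat x}{A\nabla\varphi}=\varphi(x')-\varphi(x)$.
\end{enumerate}
\end{Cor}

\begin{proof}
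The dimension is $\dim M+\dim\fa$. Both conditions are necessary, by the definition of rolling. If they hold, roll along the path in (i) to reach a state $(x',\hat x'';A')$. By (ii), $\hat x'-\hat x''$ is orthogonal to the vectors annihilated by $\fg$. So it lies in $\fg V$, and the translation by this vector belongs to the identity component of $\cH_q$.
\end{proof}

\section{Orbits of the rolling problem for complete manifolds}\label{sec:complete}

For complete manifolds, the restriction in Proposition \ref{prop:cone} is the only one on the Brinkmann summand.

\begin{Th}\label{th:complete}
\begin{enumerate}
\item[(i)] Let $M$ be a geodesically complete Lorentzian manifold. Up to conjugation, its rolling algebra is a direct sum of algebras $\fg_j\ltimes V_j$ and of at most one regular algebra $\fb(\fh,\Lambda,W)$.
\item[(ii)] Every regular algebra $\fb(\fh,\Lambda,W)$ is the rolling algebra of a simply connected, development complete Lorentzian manifold.
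\end{enumerate}
\end{Th}

\begin{proof}
Part (i) is contained in Proposition \ref{prop:cone}. For (ii), we construct a $\fb$-valued form $\omega$ as in Lemma \ref{lem:frame}. Put $E'=E_0\oplus\bigoplus_{i\in\cG^c}E_i$. The manifold will be
\[
M=\R_v\times E'\times\R_u\times\prod_{i\in\cG}M_i ,
\]
with $y=vp+z+u\bar p$ for $z\in E'$.

\smallskip\noindent\textbf{Step 1: the factors with $i\in\cG$.}
We need a complete, simply connected Riemannian manifold $(M_i,g_i)$ with holonomy algebra $\fh_i$, on which the K\"ahler form of $I_i$ is exact. By Berger's list (see \cite{Jo}) there are three cases.
\begin{itemize}
\item If $\fh_i$ is the holonomy algebra of a Hermitian symmetric space, which includes $\mathfrak u(m)$, take the space of noncompact type. It is contractible.
\item For $\mathfrak{su}(m)$ with $m\geq3$, take Stenzel's complete Ricci-flat K\"ahler metric on $T^*S^m$ \cite{St}. Here $H^2=0$. The holonomy is all of $SU(m)$, because the metric is not flat and the isotropy group $SO(m)$ is irreducible on $\mathbb C^m$ and preserves no line in $\Lambda^2\mathbb C^m$.
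\item For $\mathfrak{sp}(m)$, take Calabi's complete metric with holonomy $Sp(m)$ on $T^*\mathbb{CP}^m$ \cite{Ca}. Since $\dim H^2=1$, one of its parallel complex structures has an exact K\"ahler form. All these structures are conjugate under the normalizer of $Sp(m)$, so we may identify that one with $I_i$.
\end{itemize}
Choose $\beta_i$ with $d\beta_i=2b_i\,g_i(I_i\cdot,\cdot)$. In a local section of the holonomy bundle of $M_i$, let $\eta_i$ be the $E_i$-valued coframe and $\sigma_i$ the Levi-Civita form. Put
\[
\omega_i=(\sigma_i,\ \eta_i,\ -\Lambda_i\eta_i,\ \beta_i).
\]
By \eqref{eq:bracket} and the choice of $\beta_i$, its curvature is $(R^{g_i},0,0,0)$, which vanishes at $y$. A change of section acts through the connected group of $\fh_i\subset\fb$, and this group fixes $y$.

\smallskip\noindent\textbf{Step 2: the remaining factors.}
Here we adapt Galaev's polynomial metrics \cite{Ga1,Ga2}. Let $\mathcal P(\fh_i)$ be the space of linear maps $P\colon E_i\to\fh_i$ for which the cyclic sum of $\ip{P(e)e'}{e''}$ vanishes. We extend these maps by zero to $E'$. Their values span $\fh_i$, since $R(\cdot,e)\in\mathcal P(\fh_i)$ for $R\in\cR(\fh_i)$.

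Form a finite list of pairs $(P^\nu_u,U^\nu)$ as follows.
\begin{enumerate}
\item[(1)] Take a curve \eqref{eq:curve} with $f=\varphi J_i\not\equiv0$, and let $P$ run through a basis of $\mathcal P(\fh_i)$. Write the central part of $P(z)$ as $\ell(z)J_i$. Include the pair $\bigl(\varphi(u)P,\ \ell(z)\ip{s(u)}z\bigr)$.
\item[(2)] For each curve with $f\equiv0$, include $\bigl(0,\ \frac12\ip{s(u)}z^2\bigr)$.
\item[(3)] For each $i\in\cG^c$ with $\fz_i=0$, and each $P$ in a basis of $\mathcal P(\fh_i)$, include $(P,0)$.
\end{enumerate}
Choose nonzero smooth functions $\chi_\nu(u)$ with disjoint supports. Writing $z_+=z-z_0$, set
\[
P_u=\sum_\nu\chi_\nu P^\nu_u,\qquad\Phi=P_u(z),\qquad U=|z_+|^4+\sum_\nu\chi_\nu U^\nu,
\]
\[
\beta'=\tfrac23\ip{\Phi z}{dz}-U\,du,\qquad G=\tfrac23(\partial_u\Phi)z+\nabla_zU.
\]
Define $\omega'=(S,X,Y,\alpha)$ by
\[
S=\Phi\,du,\qquad X=\Phi\,dz+G\,du,\qquad Y=-Sz-uX,\qquad\alpha=\beta'+\ip Xz .
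\]
Then $\omega'(y)=\beta'p$. By the first formula in the proof of Lemma \ref{lem:frame}, the condition $\Omega'(y)=0$ reduces to
\[
S\wedge dz+X\wedge du=0,\qquad d\beta'=\langle X\wedge dz\rangle .
\]
The first equation is clear. For the second, the cyclic identity gives $d\beta'(e,e')=2\ip{\Phi e}{e'}$ for $e,e'\in E'$, and $d\beta'(\partial_u,e)=\ip Ge$ by the definition of $G$.

The component of $\omega'$ in $\fz\oplus E_0^2$ is the sum over $\nu$ of the forms
\begin{equation}\label{eq:Wpart}
\chi_\nu(u)\,\ell_\nu\,\bigl(f(u),s(u),-us(u)\bigr)\,du,
\end{equation}
where $\ell_\nu$ is $\ell(z)$, $\ip{s(u)}z$ or $0$ in the three cases. Thus $\omega'$ takes values in $\fb$.

The values of the different forms $\omega'$ and $\omega_i$ commute. Hence the curvature of $\omega=\omega'+\sum\omega_i$ is the sum of their curvatures, and $\Omega(y)=0$. Since $b_i>0$, the form
\[
\theta=\Bigl(dv+\beta'+\sum\beta_i\Bigr)p+dz+\sum(u-\Lambda_i)\eta_i+du\,\bar p
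\]
is a coframe. Lemma \ref{lem:frame} applies to the metric
\begin{equation}\label{eq:metric}
g=2\,du\Bigl(dv+\beta'+\sum_{i\in\cG}\beta_i\Bigr)+|dz|^2+\sum_{i\in\cG}\bigl((u-a_i)^2+b_i^2\bigr)g_i .
\end{equation}
Its rolling algebra $\fa$, taken at a point of our section with $z=0$, is contained in $\fb$.

\smallskip\noindent\textbf{Step 3: the rolling algebra is $\fb$.}
Modulo $p$, the restriction of $\omega$ to the slice $M_i$ through the base point is the affine connection of $(M_i,g_i)$. Its holonomy algebra is $\fh_i\ltimes E_i$, by the Riemannian case of \eqref{eq:main}. So $\bar\fa$ contains the summands of $\bar\fb$ with $i\in\cG$.

The form $\omega$ vanishes along the $u$-line through the base point. Hence $\fa$ contains the values of $\Omega$ at all points of this line. For $e\in E'$, the rotational part of $\Omega(e,\partial_u)$ is $P_u(e)$, so $\bar\fa$ projects onto $\fh$. The component of $\Omega$ in $W$ is the exterior derivative of the sum of the forms \eqref{eq:Wpart}. For each curve in case (1), some $\ell$ is nonzero. Also, the values of a polynomial curve on an interval span all its values. So $\bar\fa$ projects onto $W$.

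Let $i\in\cG^c$ and $e,e'\in E_i$. On the same line,
\[
\Omega(e,e')=(0,X,-uX,0),\qquad X=P_u(e)e'-P_u(e')e .
\]
We have $\ip X{e''}=-\ip{P_u(e'')e}{e'}$. So, for suitable $e$ and $e'$, the vector $X$ is nonzero and has a fixed direction on some interval of values of $u$. Two such values show that $\bar\fa$ contains $(0,X,0)$ and $(0,0,X)$. By $\fh$-invariance it contains $E_i^2$.

Taking brackets, we now get $[\fh,\fh]\subset\bar\fa$, and then $W\subset\bar\fa$. Thus $\bar\fa=\bar\fb$, and Theorem \ref{th:alg}(ii) gives $\fa=\fb$.

\smallskip\noindent\textbf{Step 4: development completeness.}
Let $\hat\gamma\colon[0,1]\to V$ be absolutely continuous. The equations for a curve $\gamma$ with development $\hat\gamma$ have unique local solutions. It is enough to show that a solution on $[0,t_0)$ has finite length for the complete Riemannian product metric of $M$. Indeed, it then extends to $t_0$ together with its parallel transport.

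Parallel transport fixes $p$ and is orthogonal on $p^\perp/\R p$. In the coframe $\theta$ it sends $\bar p$ to $\bar p+\zeta(t)$ modulo $p$, with $\zeta\in E$. Hence $\dot u$ is integrable, and the $E$-component of $\theta(\dot\gamma)$ is $\dot u\,\zeta+\epsilon$ with $|\epsilon|$ integrable. Moreover $\dot\zeta=-S(\dot\gamma)\zeta-X(\dot\gamma)$, where $S$ and $X$ are now the components of $\omega$.

For $i\in\cG$ these equations read
\[
\eta_i(\dot\gamma)=(u-\Lambda_i)^{-1}(\dot u\,\zeta_i+\epsilon_i),\qquad\dot\zeta_i=-\sigma_i(\dot\gamma)\zeta_i-\eta_i(\dot\gamma).
\]
The norm $|\zeta_i|$ does not depend on the local section, and $\|(u-\Lambda_i)^{-1}\|\leq1/b_i$. By Gronwall's inequality $|\zeta_i|$ is bounded. So the projection of $\gamma$ to $M_i$ has finite length.

For the components $\zeta'$ and $\epsilon'$ in $E'$ we have
\[
\dot z=\dot u\,\zeta'+\epsilon',\qquad\dot\zeta'=-2\dot u\,\Phi\zeta'-\Phi\epsilon'-\dot u\,G.
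\]
Put $H=1+|z|^2+|z_+|^4+\frac12|\zeta'|^2$ and $G_1=\nabla_z|z_+|^4$. Since $u$ is bounded along $\gamma$, we have $|\Phi|+|G-G_1|\leq C\sqrt H$ and $|G_1|\leq CH$. As $\Phi$ is skew,
\[
\dot H=2\ip z{\dot z}+\ip{G_1}{\epsilon'}-\ip{\zeta'}{\Phi\epsilon'}-\dot u\ip{\zeta'}{G-G_1}\leq C'\bigl(|\dot u|+|\epsilon|\bigr)H.
\]
So $z$ and $\zeta$ are bounded. The parallel transport is therefore bounded in the coframe, and $|\theta(\dot\gamma)|$ is integrable. It follows that $\dot z$ and $\dot v$ are integrable, which completes the proof.
\end{proof}

The translations in $\fb$ form the space
\[
\R p\oplus\{Y\in E_0:(0,0,Y)\in W\}\oplus\bigoplus_{i\in\cG^c}E_i .
\]
The linear part of $\fb$ is weakly irreducible, of type 2 or 4 in the list of \cite{BI}, and the values of its elements span $\R p\oplus E$. So \eqref{eq:main} fails for a complete manifold exactly when there is a Brinkmann summand with $\cG\neq\varnothing$ or $W\not\supset0\oplus0\oplus E_0$. The remaining summands are then Riemannian, and they are realized by taking products with complete Riemannian manifolds. Theorem \ref{th:complete} therefore lists all the exceptions, and the list is the same for both notions of completeness.

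\begin{Ob}
For $\fg=\so(n,1)$, Proposition \ref{prop:cone} already gives $\fa=\se(n,1)$. So for closed or geodesically complete manifolds, the rolling system is completely controllable if and only if the holonomy group is $SO_0(n,1)$. The translation assumed in \cite[Theorem 4.1(ii)]{BG} always exists.
\end{Ob}

\section{Examples}\label{sec:ex}

\subsection{pp-waves and Kalman's condition}
The case $\fh=0$ is that of indecomposable pp-waves. In a given dimension they all have the same linear holonomy algebra. A subspace of $E^2$ that projects onto the first factor can be written as
\[
W=\{(X,Y):Y+FX\in D\},
\]
with $F\in\operatorname{End}E$ and a subspace $D\subset E$.

\begin{Cor}\label{cor:kalman}
The preimage of $W$ in $\fc$ is the rolling algebra of a geodesically complete Lorentzian manifold if and only if
\[
D+FD+F^2D+\dots=E,
\]
that is, if and only if the linear system $\dot X\in FX+D$ is controllable. Its translations form the space $\R p\oplus D$.
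\end{Cor}

\begin{proof}
As in the proof of Theorem \ref{th:alg}, condition (c) holds if and only if $W$ is spanned by its elements $(X,-uX)$ with $|u|$ large. These have $X=(u-F)^{-1}w$ with $w\in D$. They span the same space as their Laurent coefficients at infinity, which are $(0,-w)$ and $(F^jw,-F^{j+1}w)$ for $j\geq0$. This space is $W$ exactly when the vectors $F^jw$ span $E$.
\end{proof}

\subsection{Dimensions three and four}
If $\dim E=1$, Corollary \ref{cor:kalman} gives $D=E$. So \eqref{eq:main} holds for all complete Lorentzian manifolds of dimension at most three.

If $\dim E=2$, the exceptions are $\fh=0$ with $\dim D=1$, and $\fh=\so(2)$ with $\cG=\{1\}$. By \eqref{eq:conj}, each gives a single conjugacy class under the full isometry group of $\R^{3,1}$. They are represented by $s(u)=(1,u)$ and by $\Lambda_1=J_1$. Formula \eqref{eq:metric}, with $\chi=1$ in the first case, gives the development complete metrics
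\[
2\,du\,dv+dz_1^2+dz_2^2-(z_1+uz_2)^2du^2
\]
and
\[
2\,du\Bigl(dv+\frac{2\,dx_1}{x_2}\Bigr)+(u^2+1)\,\frac{dx_1^2+dx_2^2}{x_2^2},\qquad x_2>0.
\]
Both have orbits of dimension $8$. By Theorem \ref{th:closed}, closed manifolds with the same linear holonomy algebras have orbits of dimension $9$ and $10$ respectively. For the second metric, rolling produces translations along one null line only.

\subsection{A closed manifold of index two}
Theorem \ref{th:closed} does not extend to the next index. The example is modelled on the compact Lorentzian quotients of the group Sol, for which see \cite{DZ}.

Let $E=\R^{2,1}$ have a basis $e_+,e_-,e_3$ whose only nonzero products are $\ip{e_+}{e_-}=\ip{e_3}{e_3}=1$. For $u>0$ put
\[
\xi_1=e_+-ue_-,\qquad\xi_2=u^{-3/2}e_++5u^{-1/2}e_-,\qquad\xi_3=u^{-1/2}e_3 .
\]
These vectors form a basis, and $\ip{\xi_j'}{\xi_k}=\ip{\xi_j}{\xi_k'}$. In coordinates $(u,v,x_1,x_2,x_3)$, take $y=vp+u\bar p$ and
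\[
\omega=\sum_j(0,\ \xi_j',\ \xi_j-u\xi_j',\ 0)\,dx_j .
\]
By \eqref{eq:bracket}, $\Omega=\sum_j(0,\xi_j'',-u\xi_j'',0)\,du\wedge dx_j$. So Lemma \ref{lem:frame} applies to the metric of index two
\[
g=2\,du\,dv-2u\,dx_1^2+8u^{-1/2}dx_1\,dx_2+10u^{-2}dx_2^2+u^{-1}dx_3^2 .
\]

Here $\xi_1''=0$, while $\xi_2''$ and $\xi_3''$ are nonzero multiples of $e_++ue_-$ and $e_3$. Modulo $p$ the connection is abelian. Hence $\bar\fa\subset E^2$ is spanned by
\[
(e_+,0),\quad(e_-,-e_+),\quad(0,e_-),\quad(e_3,0),\quad(0,e_3).
\]
Thus $e_+\in\fg V$, but the translation by $e_+$ is not in $\fa$.

Finally, let $c>1$ satisfy $c+c^{-1}=3$. The translations in $(v,x_1,x_2,x_3)$ are isometries of $g$, and so is
\[
(u,v,x_1,x_2,x_3)\longmapsto(c^2u,\ c^{-2}v,\ c^{-1}x_1,\ c^2x_2,\ cx_3).
\]
On the planes $(x_1,x_3)$ and $(v,x_2)$ this map has determinant $1$, and traces $3$ and $7$. It therefore preserves a lattice in $\R^4$. The quotient by this lattice and this map is a closed five-dimensional manifold of index two for which \eqref{eq:main} fails.

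\end{document}
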